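# FULLY DYNAMIC SUBMODULAR MAXIMIZATION OVER A MATROID BEYOND THE STREAMING THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We maximize a normalized monotone submodular function over an arbitrary matroid while an oblivious adversary makes $n$ insertions and deletions. Earlier dynamic algorithms stay below $\rho_\star=0.3178\ldots$, the optimal ratio for single-pass semi-streaming. For every integer $p\ge2$ and $0<\epsilon\le1/10$, we maintain an independent set $X_t$ with $\mathbb E[f(X_t)]\ge(\rho_p-\epsilon)\mathrm{OPT}_t$, where

$$\rho_2\ge\sqrt2-1,\qquad \rho_3>0.378,\qquad \rho_4>0.36,\qquad \rho_p\ge\rho_\star+0.097/p .$$

On every execution, the amortized number of oracle queries is $n^{1/p}(p/\epsilon)^{O(1)}\log^6 n$, regardless of the rank. Thus any polynomial query budget beats $\rho_\star$ by a constant, and a polylogarithmic budget gives $\rho_\star+\Omega(\log\log n/\log n)$. The improvement comes from treating the rebuilding levels as $p$ batches and reserving part of the matroid's capacity for each batch. A partial swap rounding, which leaves heavy elements untouched, keeps the cost independent of the rank.

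## 1 INTRODUCTION

Selecting a valuable set under a matroid constraint is a basic problem in submodular optimization. Its offline version admits a $(1-1/e)$-approximation (Călinescu et al., 2011), now with nearly linearly many queries (Terao, 2026). In the fully dynamic version, elements appear and disappear, and a good solution is required after each update. The goal is to spend far fewer value and independence queries than a fresh offline computation would.

Known dynamic algorithms for matroids simulate a single-pass streaming algorithm and inherit its ratio. The exchange rule of Chakrabarti & Kale (2015) leads to $1/4-\epsilon$. Anonymous (2026) achieves this ratio with polylogarithmic amortized queries and asks whether a better ratio is possible at that cost. Banihashem et al. (2026) also obtain $1/4-\epsilon$ at polylogarithmic cost. With a cubic dependence on the rank $k$, Gao et al. (2026) reach $\rho_\star-\epsilon$, where

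$$\rho_\star=\max_{\alpha\ge0}\frac{1-\exp(-\alpha)}{1+\alpha}=0.3178\ldots$$

is the streaming ratio of Feldman et al. (2022). No semi-streaming algorithm improves on $\rho_\star$ by a constant (Hajiaghayi et al., 2026a).

We answer the question of Anonymous (2026) affirmatively, and we also pass $\rho_\star$. To our knowledge, this is the first fully dynamic algorithm for general matroids that exceeds $\rho_\star$ with sublinear query cost at every rank. As in that paper, the approximation holds in expectation at each fixed time, the query bound holds for every random outcome, and only live elements are queried. Table 1 compares the results.

Table 1: Fully dynamic monotone maximization over a matroid. $\widetilde O$ hides factors polynomial in $\log n$, $1/\epsilon$, and $p$.

| Result | Ratio | Amortized queries |
|---|---|---|
| Dütting et al. (2023) | $1/4-\epsilon$ | $\widetilde O(k^2)$ |
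| Banihashem et al. (2024) | $1/4-\epsilon$ | $\widetilde O(k)$ |
| Anonymous (2026); Banihashem et al. (2026) | $1/4-\epsilon$ | $\widetilde O(1)$ |
| Gao et al. (2026) | $\rho_\star-\epsilon$ | $\widetilde O(k^3)$ |
| **This paper** | $\rho_\star+\Omega(\log\log n/\log n)$ | $\log^{O(1)}n$ |
| **This paper**, any $p\ge2$ | $\rho_\star+0.09/p$ | $\widetilde O(n^{1/p})$ |
| **This paper** | $0.36$ | $\widetilde O(n^{1/4})$ |
| **This paper** | $0.378$ | $\widetilde O(n^{1/3})$ |
| **This paper** | $\sqrt2-1-\epsilon\approx0.414$ | $\widetilde O(n^{1/2})$ |

**Related work.** Geometric marginal classes, combined by residue into several independent sets, come from Feldman et al. (2022). Chan et al. (2018) had obtained $\rho_\star$ for partition matroids. Rebuilding hierarchies for dynamic submodular maximization go back to Lattanzi et al. (2020). We take the fixed schedule with residual sets, and the span certificate that retains deleted elements, from Anonymous (2026).

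Batched arrivals are known to help in online allocation (Feng & Niazadeh, 2021) and under a cardinality constraint (Feldman et al., 2020). On the negative side, Chen & Peng (2022) show that a dynamic ratio of $1/2+\epsilon$ requires $n^{\widetilde\Omega(\epsilon)}/k^3$ amortized queries.

Our rounding builds on swap rounding (Chekuri et al., 2010) and on its variant that picks a random arc of an exchange cycle (Kobayashi & Terao, 2024). It also uses push–relabel heights (Frank & Miklós, 2012). For dynamic submodular matching, Hajiaghayi et al. (2026b) use sampled histories and trimmed estimates, and they too settle light items early while forwarding heavy ones.

**Technique overview.** A hierarchy with $p$ time levels costs about $n^{1/p}$ queries per update. It presents the live elements in $p$ batches, and the algorithm chooses the order within each batch. If marginals are processed in decreasing order, the elements accepted from one batch form an independent set. We mix these $p$ sets into the fractional solution. The mass that an element needs is a concave function of the number of exchange sets that hold it, and the share of its batch pays for the intercept of a tangent to this function. This is the source of the gain over $\rho_\star$.

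Two further steps avoid a dependence on the rank. First, we estimate only truncated marginals, and a second-moment bound shows that the omitted tails are small in total. Second, we round gradually. Each level protects its heaviest elements and rounds until the number of fractional elements is comparable to the number protected. Later levels accept few elements, so they can displace unprotected ones at negligible cost.

**Paper structure.** Section 2 fixes the model and defines $\rho_p$. Section 3 gives the algorithm and the main theorem, and Section 4 proves the theorem. Appendix A proves the rounding lemma, and Appendix B bounds $\rho_p$.

## 2 PRELIMINARIES

**Matroid.** We write $\mathrm{Span}$ for the span in a fixed matroid, and $C_I(e)$ for the circuit in $I+e$ when $I$ is independent and $I+e$ is not. If $I$ is ordered and $e$ is not a loop, the last member of $C_I(e)-e$ ends the shortest prefix of $I$ that spans $e$. Binary search therefore finds it with $O(\log n)$ queries. All circuit searches below have this form.

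**Dynamic submodular maximization.** The function $f$ is normalized, monotone, and submodular, and $f(e\mid S)=f(S+e)-f(S)$. Starting from the empty set, $n\ge2$ insertions and deletions change the set of *live* elements. The sequence is fixed in advance. Queries and the output $X_t$ may contain only live elements, and $\mathrm{OPT}_t$ is the best value of a live independent set after update $t$. Until the end of Section 3, we assume that $n$ is known and that no element is reinserted.

**Multilinear extension.** For a vector $x$ with entries in $[0,1]$, the random set $R(x)$ contains each $e$ independently with probability $x_e$, and $F(x)=\mathbb E f(R(x))$. Let $G$ be this extension of any normalized monotone submodular $g$. Then $0\le\partial_eG\le g(\{e\})$, and $G$ is convex along every direction $\mathbf 1_u-\mathbf 1_v$ (Călinescu et al., 2011).

**Definition 1 (Profile).** A *profile* consists of $Q\in[1/6,1/2]$ and $1/2\le a_1\le\dots\le a_p\le2$ such that

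$$\sum_{\ell=1}^p a_\ell-p\gamma\le1,\qquad\text{where }\gamma=(Qa_1\cdots a_p)^{1/p}. \tag{1}$$

Its *ratio* is

$$\min_{1\le\ell\le p}\ \frac{a_\ell}{\sum_{d=0}^{\ell-1}Q^da_{\ell-d}+1/(1-Q)} . \tag{2}$$

Let $\rho_p$ be the largest ratio of a profile. The maximum exists by compactness.

**Lemma 2 (Good profiles).** *We have $\rho_2\ge\sqrt2-1$, $\rho_3>0.378$, $\rho_4>0.36$, and $\rho_p\ge\rho_\star+0.097/p$ for all $p\ge2$.*

Appendix B gives explicit profiles. Fix a profile of ratio $\rho_p$, and put $\beta=\ln(1/Q)$ and $c_\ell=a_\ell-\gamma-\gamma\ln(a_\ell/\gamma)$. The number $c_\ell$ is the maximum of $a_\ell(1-\exp(-z))-\gamma z$ over real $z$. Consequently,

$$a_\ell(1-\exp(-z))\le c_\ell+\gamma z,\qquad c_\ell\ge0,\qquad \gamma\beta+\sum_\ell c_\ell=\sum_\ell a_\ell-p\gamma\le1. \tag{3}$$

## 3 ALGORITHM

We first describe one *instance*, which works at a fixed scale $\tau>0$. Each of its $p$ time levels extends a fractional solution (Algorithms 1–3) and then rounds part of it (Algorithm 4).

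**Parameters.** Put

$$\delta=\epsilon/60,\qquad m=\lceil2/\delta\rceil,\qquad q=Q^{1/m},\qquad \mu_i=\tau q^i,\qquad C=8/\delta^2 .$$

Then $1/(2m)\le1-q\le\delta$. Let $B$ be the least integer with $q^B\le\delta/n$, and set

$$L=\lceil\log_2(pnB)\rceil,\qquad N=\big\lceil(C/\delta)^2\ln\big(2pn^2B(L+1)/\delta\big)\big\rceil .$$

The instance receives the nonloops with $\mu_B<f(\{e\})\le\tau$. We write $V$ for its live set and $u$ for the number of updates it has received.

Let $\Lambda=\lceil n^{1/p}\rceil$. Level $\ell\in\{0,\dots,p\}$ has period $s_\ell=\Lambda^{p-\ell}$. Its cutoff is $\chi_\ell=\lceil ms_\ell/\delta\rceil$ for $\ell<p$, and $\chi_p=1$. We also put $N_\ell=\lceil3Bm/\delta\rceil s_{\ell-1}$, which will bound the number of candidates of level $\ell\ge1$.

**Exchange state and oracle tests.** The state records the set $Z_\ell$ accepted at each level so far. An accepted element $e$ has a *class* $i\in\{1,\dots,B\}$, a weight $w(e)=\mu_i$, and a mass $x_e$. All other elements have mass zero.

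There are also $m$ independent sets $I_\sigma$, called *slots* and indexed modulo $m$. Each member of $I_\sigma$ has a *label* congruent to $\sigma$, and $I_\sigma[j]$ denotes the members with label at most $j$. Let $j_\sigma(i)$ be the least $j\ge i$ congruent to $\sigma$. It is nondecreasing in $i$.

```
Algorithm 1  TEST(e, i)
  if I_{i mod m}[i] + e is dependent: return BLOCK
  draw fresh independent copies R_1, ..., R_N of R(x) ∩ V
  ξ ← (1/N) Σ_r min{ f(e | R_r), C·μ_i }
  if ξ ≥ μ_i: return PASS, else return LOW

Algorithm 2  ACCEPT(e, i, ℓ)
  add e to Z_ℓ with class i;  w(e) ← μ_i
  for each slot σ, with j = j_σ(i):
    if I_σ[j] + e is independent:
      if I_σ + e is dependent:
        evict a member of C_{I_σ}(e) − e of largest label
      place e in I_σ with label j
      x_e ← x_e + a_ℓ (1 − q) q^(j−i)
```

An evicted member has label greater than $j$, and hence at least $j+m$. An element that passed is always placed with label $i$. Together with (3) for $z=\beta$, this gives

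$$1/(4m)\le x_e\le a_\ell(1-Q)\le1. \tag{4}$$

**One level.** A random candidate is accepted only if $L$ further random candidates also pass. Hence acceptances rarely come from a small group that the adversary could delete.

```
Algorithm 3  LEVEL-CONSTRUCT(ℓ, P)
  Res_ℓ ← ∅
  for i = 1, ..., B:
    P' ← ∅
    while |P| ≥ χ_ℓ:                                  (one round)
      draw e_0, ..., e_L independently and uniformly from P
      run TEST(e_r, i) for r = 0, ..., L
      if all tests pass: ACCEPT(e_0, i, ℓ); remove e_0 from P
      else: remove the element of the first failed test from P;
            if that test returned LOW, add the element to P'
    Res_ℓ ← Res_ℓ ∪ P;  P ← P'
```

A candidate outside the residual $\mathrm{Res}_\ell$ is *decided*. It was accepted, removed by BLOCK, or removed by LOW in class $B$.

**Lemma 3 (One batch).** *A call has at most $B|P|$ rounds and leaves $|\mathrm{Res}_\ell|\le B(\chi_\ell-1)$. It never evicts one of its own placements, and $Z_\ell$ is independent.*

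*Proof.* Each round removes one element from the current pool, which gives the first two bounds. Classes are processed in increasing order, so the labels placed in a slot are nondecreasing during the call. None of these placements can therefore evict another.

An evicted element is spanned by the rest of its circuit, whose labels are no larger than its own. Thus $\mathrm{Span}(I_\sigma[j])$ never shrinks during the call. An accepted element of class $i'$ lies in $\mathrm{Span}(I_\sigma[j_\sigma(i')])$ for every $\sigma$, whether or not it is placed there. When $e$ is accepted in class $i$, all earlier members of $Z_\ell$ therefore lie in $\mathrm{Span}(I_{i\bmod m}[i])$. The element $e$ does not, since it passed. ∎

**Rows and partial rounding.** Let $M=\lceil m(m+1)/\delta\rceil$. The fractional solution after level $\ell$ is the average of $M$ independent *target rows* $T^\ell_1,\dots,T^\ell_M$. Under an assignment fixed in advance:

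- each slot occupies $\lfloor M\gamma\beta/m\rfloor$ rows;
- each set $Z_{\ell'}\cap V$ occupies $\lfloor Mc_{\ell'}\rfloor$ rows, which are empty while $\ell'>\ell$;
- all remaining rows are empty.

By (3), there are enough rows. Old elements never re-enter a row, so

$$T_h^\ell\subseteq T_h^{\ell-1}\cup Z_\ell. \tag{5}$$

The state also holds independent *working rows* $S_1,\dots,S_M$. An element is *fractional* if it belongs to some but not all of them.

**Lemma 4 (Partial rounding).** *Let $S_1,\dots,S_M$ be independent sets on at most $n$ elements with positive weights $w$. Let $\Delta$ be the set of fractional elements, let $U$ be any set, and let $0<\eta<1$. There are a number $\Gamma=O((M/\eta)\log(nM/\eta))$ and a randomized procedure PARTIAL-ROUND with the following properties.*

*(a) It keeps the rows independent, changes only the membership of elements of $\Delta\setminus U$, and always leaves at most $2M\Gamma|U|$ fractional elements.*

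*(b) It always makes $O(M^2\Gamma^2\eta^{-1}|\Delta|\log n)$ independence queries, all within $\bigcup_hS_h$, and no value queries.*

*(c) Let $g$ be normalized, monotone, and submodular, with $g(\{e\})\le Cw(e)$ on $\Delta$ and multilinear extension $G$. Let $z$ be any point of the unit cube that equals the initial row average on $\Delta\setminus U$. Obtain $z'$ by replacing these coordinates with the final row average. Then $\mathbb E\,G(z')\ge G(z)-\eta Cw(\Delta)$.*

The proof is in Appendix A. We use $\eta=\delta/(pmC)$. Put $b_\ell=\lceil N_{\ell+1}/\eta\rceil$ for $\ell<p$, and $b_p=0$. Let $A_\ell=Z_1\cup\dots\cup Z_\ell$, including elements deleted since their acceptance. The *protected set* $U_\ell$ consists of the $b_\ell$ heaviest members of $A_\ell$, or all of them if there are fewer. Ties follow a fixed order. Since $b_\ell$ is nonincreasing,

$$U_\ell\subseteq U_{\ell-1}\cup Z_\ell. \tag{6}$$

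```
Algorithm 4  LEVEL-ROUND(ℓ)
  for h = 1, ..., M:                                  (refresh)
    remove U_{ℓ−1} \ T_h^ℓ from S_h
    for e in T_h^ℓ ∩ Z_ℓ:
      add e to S_h; if this closes a circuit, displace a member
      of the circuit that lies outside U_{ℓ−1} ∪ Z_ℓ
  PARTIAL-ROUND(S_1, ..., S_M; w, U_ℓ, η)
```

We claim that $S_h$ agrees with $T_h^\ell$ on $U_\ell$ after level $\ell$. Suppose this holds for $\ell-1$. During the insertions, the part of $S_h$ inside $U_{\ell-1}\cup Z_\ell$ is contained in the independent set $T_h^\ell$, so an element to displace always exists. By (5), the refreshed row agrees with $T_h^\ell$ on all of $U_{\ell-1}\cup Z_\ell$. The claim follows from (6) and Lemma 4(a). Because $U_p=\varnothing$, all working rows coincide after level $p$. This common set $X$ is the instance's output.

**Time levels.** Each level saves its state, its residual, and its last rebuilding time $r_\ell$. Initially all sets are empty and $r_\ell=0$. Level 0 stays this way. After update $u$, we rebuild every level $\ell\ge1$ with $s_\ell\mid u$, in increasing order:

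1. Copy the state of level $\ell-1$, and remove deleted elements from its slots and working rows.
2. Let $P$ consist of the live elements that belong to $\mathrm{Res}_{\ell-1}$ or were inserted after $r_{\ell-1}$.
3. Run Algorithms 3 and 4, save the result, and set $r_\ell=u$.

By Lemma 3, $|P|\le B\chi_{\ell-1}+s_{\ell-1}\le N_\ell$. Every query involves only live elements.

**Removing the assumptions.** We keep an instance for each $\tau\in2^{\mathbb Z}$, created when it first receives an element. Two queries at insertion determine the $O(\log(n/\delta))$ instances that receive an element. If $v>0$ is the largest value of a live nonloop, we report the output of the instance with $\tau/2<v\le\tau$. If there is no such element, we report $\varnothing$.

A reinserted element is treated as a new parallel copy. If $n$ is unknown, we restart after update $2^j$ with the bound $2^{j+1}$ and first insert the live elements. This changes the query bound by a constant factor.

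**Theorem 5 (Approximation–query trade-off).** *Let $p\ge2$ be an integer and $0<\epsilon\le1/10$. For every matroid, every normalized monotone submodular $f$, and every oblivious sequence of $n\ge2$ updates, the algorithm maintains a live independent set with*

$$\mathbb E[f(X_t)]\ge(\rho_p-\epsilon)\,\mathrm{OPT}_t$$

*at each fixed time $t$. On every execution it makes at most $n^{1+1/p}(p/\epsilon)^{O(1)}\log^6n$ value and independence queries in total, all on live elements.*

**Corollary 6 (Polylogarithmic queries).** *The ratio $\rho_\star+\Omega(\log\log n/\log n)$ can be maintained with $\log^{O(1)}n$ amortized queries.*

*Proof.* We may assume $n\ge16$. Take $p=\lceil\log_2n/\log_2\log_2n\rceil$ and $\epsilon=0.007/p$. Then $n^{1/p}\le\log_2n$, and Lemma 2 gives $\rho_p-\epsilon\ge\rho_\star+0.09/p$. ∎

## 4 ANALYSIS

### 4.1 ANALYSIS OF THE APPROXIMATION GUARANTEE

Fix a time with $\mathrm{OPT}=\mathrm{OPT}_t>0$ and an optimal set $O$. The reporting instance and its update sequence are determined by the input, and $\tau<2\,\mathrm{OPT}$. From now on, $V$ and $u$ refer to this instance at this time.

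Level $\ell\ge1$ was last built at the deterministic time $r_\ell=s_\ell\lfloor u/s_\ell\rfloor$, and $r_p=u$. Since $s_\ell\mid s_{\ell-1}$, it was built from the currently saved state of level $\ell-1$. We consider only these $p$ constructions, the *retained ancestry*.

An element of $V$ inserted in $(r_{\ell-1},r_\ell]$ is a candidate of level $\ell$, and of each later level until it is decided. Since $\mathrm{Res}_p=\varnothing$, every element of $V$ is decided. No element is decided twice, so the sets $Z_\ell$ are disjoint.

Let $A=A_p$ and $D=A\setminus V$. Order $A$ by acceptance time, and write $x_{<e}$ for the restriction of $x$ to the predecessors of $e$. The vector $x$ includes the masses of $D$.

For $o\in O$, let $i(o)$ be the class in which $o$ was accepted or removed by BLOCK. Put $i(o)=B+1$ if $o$ was removed by LOW in class $B$, or if $f(\{o\})\le\mu_B$.

A placement with label $j$ made at level $\ell$ has *value* $a_\ell(1-q)\mu_j$. It *survives* if it is never evicted, even if its element is deleted. Let $K_\sigma$ be the set of surviving placements in slot $\sigma$, and let $W$ be the total value of all surviving placements. Define

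$$H=\sum_{e\in A}x_ew(e),\qquad \Theta=\sum_{o\in O:\ i(o)\le B}\mu_{i(o)} .$$

By Algorithm 2, $H$ is the total value of all placements.

**Lemma 7 (Exchange accounting).** *For every outcome, $\rho_p(H+\Theta)\le W$ and $w(A)\le8mW$.*

*Proof.* Along the ancestry, consider the placements in slot $\sigma$ that have label at most $j$ and have not yet been evicted. Deletions do not change this set. Evictions preserve its span, as in Lemma 3. Hence every accepted element of class at most $i$ lies in $\mathrm{Span}(K_\sigma[j_\sigma(i)])$.

An element $o$ with $i(o)\le B$ is spanned by accepted elements of class at most $i(o)$, because labels are at least classes. So $o\in\mathrm{Span}(K_\sigma[j_\sigma(i(o))])$. Since $O$ is independent, for every $j$ at most $|K_\sigma[j]|$ of these elements have $j_\sigma(i(o))\le j$. As $\mu_j$ decreases in $j$, it follows that

$$\sum_{o:\ i(o)\le B}\mu_{j_\sigma(i(o))}\le\sum_{(e,j)\in K_\sigma}\mu_j .$$

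Now $\sum_\sigma\mu_{j_\sigma(i)}=\mu_i(1-Q)/(1-q)$. Summing over the slots therefore gives

$$\Theta\le\sum_\sigma\sum_{(e,j)\in K_\sigma}\frac{(1-q)\mu_j}{1-Q}. \tag{7}$$

Evictions partition the placements into chains, each ending in one survivor. A backward step along a chain raises the label by at least $m$. By Lemma 3, it also lowers the level by at least one. Since the $a_\ell$ are nondecreasing, a chain ending with label $j$ at level $\ell$ has total value at most

$$(1-q)\mu_j\sum_{d=0}^{\ell-1}Q^da_{\ell-d}.$$

Add the survivor's term in (7). By (2), the sum is at most $1/\rho_p$ times the survivor's value. This proves the first claim. The chain bound also gives $H\le W/(1-Q)\le2W$, and (4) gives $w(A)\le4mH$. ∎

Define the truncated marginal

$$\phi(e,z,\mu)=\mathbb E\min\{f(e\mid R(z)),\,C\mu\},$$

which is nonincreasing in $z$. Let $\mathcal E$ be the event that every estimate $\xi$ computed by a call TEST$(e,i)$ in the ancestry is within $\delta\mu_i$ of its conditional mean. There are at most $pnB(L+1)$ tests, and each uses fresh samples. Hoeffding's inequality and a union bound give $\Pr[\mathcal E]\ge1-\delta/n$.

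**Lemma 8 (Certificate from truncated marginals).** *On $\mathcal E$, we have $H+\Theta\ge(1-6\delta)\mathrm{OPT}$.*

*Proof.* Fix an outcome in $\mathcal E$. Expectations in this proof concern only newly drawn sets $R(\cdot)$.

A candidate reaches class $i\ge2$ only through a LOW answer in class $i-1$. Every candidate has singleton value at most $\mu_0$. Hence, for $e\in A$ and $o\in O$,

$$\phi\big(e,x_{<e},w(e)/q\big)\le(1+\delta)\,w(e)/q,\qquad \phi\big(o,x,\mu_{i(o)-1}\big)\le(1+\delta)\,\mu_{i(o)-1}. \tag{8}$$

The second inequality also holds when $i(o)=B+1$, by the definition of that case. By Markov's inequality, each of these marginals exceeds its truncation point with probability at most $2/C=\delta^2/4$.

We first bound $F(x)$. Let $Y_e=f(e\mid R(x_{<e}))$. Let $R'$ and $R''$ be independent copies of $R(x_{<e}/2)$, and put $\bar Y_e=\mathbb Ef(e\mid R')$. We can couple the sets so that $R(x_{<e})\supseteq R'\cup R''$. Submodularity then gives $Y_e^2\le f(e\mid R')f(e\mid R'')$, and so $\mathbb EY_e^2\le\bar Y_e^{\,2}$. By (8) and the Cauchy–Schwarz inequality,

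$$\mathbb EY_e\le(1+\delta)w(e)/q+(\delta/2)\bar Y_e .$$

Telescoping gives $\sum_ex_e\mathbb EY_e=F(x)$ and $\sum_ex_e\bar Y_e=2F(x/2)\le2F(x)$. Therefore

$$(1-\delta)F(x)\le(1+\delta)H/q. \tag{9}$$

Next, order $O$ arbitrarily and let $\lambda_o$ be the marginal of $o$ on its predecessors, so that $\sum_o\lambda_o=\mathrm{OPT}$. For any set $R$, let $O'=\{o:f(o\mid R)\le C\mu_{i(o)-1}\}$. Then

$$\sum_{o\in O'}\lambda_o\le f(O')\le f(R)+\sum_{o\in O}\min\{f(o\mid R),\,C\mu_{i(o)-1}\}.$$

Take expectations with $R=R(x)$. Using (8) and $|O|\mu_B\le\delta\tau$, we get

$$(1-\delta^2/4)\,\mathrm{OPT}\le F(x)+(1+\delta)(\Theta/q+\delta\tau).$$

With (9), $q\ge1-\delta$, and $\tau<2\,\mathrm{OPT}$, this yields $(1-3\delta)\mathrm{OPT}\le(1+\delta)(1-\delta)^{-2}(H+\Theta)$. The lemma follows. ∎

To control rounding losses, we replace $f$ in the analysis by a function with bounded marginals. For $S\subseteq A$, let

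$$g(S)=\min_{T\subseteq S\cap V}\big\{f(T)+C\,w\big((S\cap V)\setminus T\big)\big\}.$$

This function is monotone, since a minimizer can be intersected with a smaller set. It is submodular, since the union and intersection of minimizers for $S$ and $S'$ are feasible for $S\cup S'$ and $S\cap S'$. It is also normalized, ignores $D$, and satisfies $g\le f$ and $g(\{e\})\le Cw(e)$. Let $G$ be its multilinear extension, and let $y$ be the average of the final target rows $T_h^p$.

**Lemma 9 (Value of the target rows).** *On $\mathcal E$, we have $G(y)\ge(1-\delta)W-w(D)-(\delta/m)w(A)$.*

*Proof.* Let $z_e=\min\{x_e,y_e\}$, which vanishes on $D$. Suppose that $e\in Z_\ell\cap V$ has $d$ surviving placements. Their labels are distinct and at least the class of $e$, so their total value is at most $a_\ell(1-q^d)w(e)$. It is also at most $x_ew(e)$.

The element $e$ lies in $d$ slots and in $Z_\ell\cap V$. Applying (3) at $\beta d/m$ gives

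$$y_e\ge c_\ell+\gamma\beta d/m-(m+1)/M\ge a_\ell(1-q^d)-\delta/m .$$

By (4), the placements of $D$ have total value at most $w(D)$. Hence

$$\sum_ez_ew(e)\ge W-w(D)-(\delta/m)w(A). \tag{10}$$

For $T\subseteq S\subseteq A\cap V$, submodularity gives $f(T)\ge\sum_{e\in T}f(e\mid S_{<e})$, where $S_{<e}$ is the set of predecessors of $e$ in $S$. Thus $g(S)\ge\sum_{e\in S}\min\{f(e\mid S_{<e}),Cw(e)\}$, and

$$G(y)\ge G(z)\ge\sum_ez_e\,\phi(e,z_{<e},w(e)).$$

The vector $z_{<e}$ is dominated by the vector sampled in the test that led to the acceptance of $e$. That test passed, so $\phi(e,z_{<e},w(e))\ge(1-\delta)w(e)$. Combine this with (10). ∎

**Lemma 10 (Total rounding loss).** *Conditioned on any outcome of all calls to Algorithm 3, we have $\mathbb Ef(X)\ge G(y)-(2\delta/m)w(A)$.*

*Proof.* Algorithm 3 never reads the working rows. The conditioning therefore fixes $g$, the target rows, and the protected sets, while the rounding coins stay fresh.

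Call the elements of $A_\ell\setminus U_\ell$ *released* at level $\ell$. By (6), released elements stay released. Let $z^\ell$ equal the average of the working rows after level $\ell$ on released elements, and let it equal $y$ elsewhere. Then $z^0=y$ and $z^p=\mathbf 1_X$. Define $\hat z^\ell$ in the same way, using the rows just after the refresh of level $\ell$.

We compare $\hat z^\ell$ with $z^{\ell-1}$ on $V$, since $G$ ignores the other coordinates. A newly released coordinate becomes the average of the rows $T_h^\ell$. By (5), this is at least its value in $y$.

A previously released coordinate decreases only through displacements. Each row suffers at most $|Z_\ell|\le N_\ell$ of them. A displaced element lies in $A_{\ell-1}\setminus U_{\ell-1}$, so its weight is at most $w(A)/b_{\ell-1}\le\eta w(A)/N_\ell$. Since $0\le\partial_eG\le Cw(e)$,

$$G(\hat z^\ell)\ge G(z^{\ell-1})-\eta Cw(A).$$

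By Lemma 4(c), passing from $\hat z^\ell$ to $z^\ell$ loses at most another $\eta Cw(A)$ in expectation. Sum over the $p$ levels, and use $p\eta C=\delta/m$ and $f\ge g$. ∎

**Lemma 11 (Total deletion loss).** *We have $\mathbb Ew(D)\le(2\delta/m)\,\mathbb Ew(A)+\delta\tau$.*

*Proof.* All of $Z_p$ is live. For $\ell<p$, the elements deleted after $r_\ell$ form a deterministic set of size less than $s_\ell$. Condition on the past before a round of level $\ell$, and let $\pi$ be the probability that one draw passes its test.

The round accepts an element with probability $\pi^{L+1}$. It accepts an element that is later deleted with probability at most

$$\frac{s_\ell}{\chi_\ell}\,\pi^L\le\frac\delta m\big(2\pi^{L+1}+2^{-L}\big),$$

as one sees by separating the cases $\pi\ge1/2$ and $\pi<1/2$. The weight $\mu_i\le\tau$ of the acceptance is fixed before the round. Multiply by this weight and sum over the at most $pnB\le2^L$ rounds. ∎

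We now combine the lemmas. For every outcome, $W\le H\le n\tau$. The failure of $\mathcal E$ therefore costs at most $\delta\tau$ when we take expectations in Lemma 9. Lemmas 9–11 and $w(A)\le8mW$ give

$$\mathbb Ef(X)\ge(1-\delta)\,\mathbb EW-\frac{5\delta}m\,\mathbb Ew(A)-2\delta\tau\ge(1-41\delta)\,\mathbb EW-4\delta\,\mathrm{OPT}.$$

Lemmas 7 and 8 give $\mathbb EW\ge(1-7\delta)\rho_p\mathrm{OPT}$. Hence

$$\mathbb Ef(X)\ge(\rho_p-52\delta)\,\mathrm{OPT}\ge(\rho_p-\epsilon)\,\mathrm{OPT}.$$

### 4.2 QUERY COMPLEXITY ANALYSIS

Let $O^*$ hide factors $(p/\epsilon)^{O(1)}$. The parameters $m,M,C,1/\eta$ are $O^*(1)$, and $B,L,N,\Gamma$ are $O^*(\log n)$. Thus $N_\ell=O^*(s_{\ell-1}\log n)$.

**Lemma 12 (Cost of a reconstruction).** *Rebuilding level $\ell$ always takes $O^*(s_{\ell-1}\log^5n)$ queries.*

*Proof.* Algorithm 3 has at most $BN_\ell$ rounds, each using $O(LN+m\log n)$ queries. This totals $O^*(s_{\ell-1}\log^4n)$. The refresh uses $O(MN_\ell\log n)$ queries.

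After the refresh, each fractional element was already fractional, belongs to $U_{\ell-1}\cup Z_\ell$, or was displaced. By Lemma 4(a),

$$|\Delta|\le(2M\Gamma+1)\,b_{\ell-1}+(M+1)N_\ell=O^*(s_{\ell-1}\log^2n).$$

Lemma 4(b) now bounds the rounding cost by $O^*(s_{\ell-1}\log^5n)$. ∎

Insertions and deletions follow the same schedule. Level $\ell$ is rebuilt once every $s_\ell$ updates of its instance, and $s_{\ell-1}/s_\ell=\Lambda\le2n^{1/p}$. Summing over the levels, an instance spends $O^*(n^{1/p}\log^5n)$ amortized queries per update that it receives. Each update reaches $O^*(\log n)$ instances. This completes the proof of Theorem 5.

## 5 CONCLUSION

The streaming ratio $\rho_\star$ can be exceeded in the fully dynamic model over every matroid. The margin is a constant when the amortized query budget is any fixed power of $n$, and the ratio reaches $\sqrt2-1-\epsilon$ with $\widetilde O(\sqrt n)$ queries. With polylogarithmic queries, our margin over $\rho_\star$ tends to zero, and our dependence on $\log n$ is worse than that of Anonymous (2026). We prove no matching lower bound, and the best ratio attainable with $n^{1/p}$ queries remains open.

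## AI USE STATEMENT

This paper was written by an AI system. Its proofs have not been refereed or machine-checked.

## A PARTIAL ROUNDING: PROOF OF LEMMA 4

Assume $\Delta\ne\varnothing$. For $e\in\Delta$, put $\omega(e)=w(e)+w(\Delta)/|\Delta|$. Then $\omega(\Delta)=2w(\Delta)$, and any two values of $\omega$ are within a factor $n+1$ of each other. Let $\theta=\eta/(8M)$, and let $\Gamma$ be the least positive integer with $(1+\theta)^{\Gamma-1}\ge\Gamma(n+1)$. This number has the stated order.

**The procedure.** While two rows $I,J$ satisfy $|I\triangle J|>2\Gamma|U|$, run a *phase* on them. A phase first gives height $0$ to the members of $(I\triangle J)\cap U$ and height $\Gamma$ to the other members of $I\triangle J$.

While some $v_0\in I\triangle J$ has height $\Gamma$, the phase starts a *walk* from $v_0$. Suppose that the walk is at $v_{d-1}\in I\setminus J$. The other case is symmetric.

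1. If $J+v_{d-1}$ is independent, add $v_{d-1}$ to $J$ and end the walk.
2. Otherwise, let $v$ be a highest member of $C_J(v_{d-1})\setminus I$. This set is nonempty because $I$ is independent. If $\mathrm{ht}(v)<\mathrm{ht}(v_{d-1})-1$, lower $\mathrm{ht}(v_{d-1})$ by one and end the walk.
3. Otherwise, put $v_d=v$. If
$$\omega(v_d)\le\theta\sum_{i<d}\omega(v_i), \tag{11}$$
choose $i\in\{0,\dots,d-1\}$ uniformly. In whichever of $I,J$ lacks $v_i$, replace $v_{i+1}$ by $v_i$, and end the walk. If (11) fails, continue from $v_d$.

A walk may repeat elements. A change to a row in step 1 or step 3 is a *move*. If more than $8M^2|\Delta|/\eta$ moves have been made in total at the end of a phase, the procedure *aborts*: it removes $\Delta\setminus U$ from every row and stops.

**Proof of (a).** Suppose that (11) fails for $d=1,\dots,\Gamma-1$. Then

$$\sum_{i<\Gamma}\omega(v_i)>(1+\theta)^{\Gamma-1}\omega(v_0)\ge\Gamma(n+1)\,\omega(v_0),$$

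which is impossible. So a walk has at most $\Gamma-1$ steps, and $\mathrm{ht}(v_i)\ge\Gamma-i\ge1$ along it. In particular, it stays in $\Delta\setminus U$.

A replacement uses a member of the relevant fundamental circuit, so every move preserves independence. After an abort, only members of $U$ can be fractional. After a normal stop, at most $\sum_h|S_1\triangle S_h|\le2M\Gamma|U|$ elements are fractional.

**Proof of (b).** During a phase, let

$$I^{(r)}=(I\cap J)\cup\{e\in I\setminus J:\mathrm{ht}(e)\le r\},$$

and define $J^{(r)}$ symmetrically. The spans of these sets never shrink. Indeed, lowering a height or making an element common only enlarges the sets. If a move removes $v$ from $J^{(r)}$, then $v$ was a highest member of its circuit outside $I$. The entering element becomes common, so the rest of the circuit lies in the new $J^{(r)}$ and spans $v$.

When step 2 lowers the height of $e\in I\setminus J$ to $r$, we have $r\ge1$ and $e\in\mathrm{Span}(J^{(r-1)})$. This relation persists. Since $I^{(r)}$ is independent, for $1\le r<\Gamma$ we obtain

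$$|I^{(r)}|\le|J^{(r-1)}|+|U\cap(I\setminus J)|.$$

Let $n_r$ count the members of $I\triangle J$ of height at most $r$. Adding the symmetric inequality gives $n_r\le n_{r-1}+|U|$, and $n_0\le|U|$. The phase therefore ends with $|I\triangle J|=n_{\Gamma-1}\le\Gamma|U|$.

Let $s>2\Gamma|U|$ be the initial size of $I\triangle J$. Each move shrinks this set by one or two elements, so the phase makes between $s/4$ and $s\le|\Delta|$ moves. Each walk makes a move or lowers a height, so there are at most $\Gamma s$ walks. A walk uses $O(\Gamma\log n)$ queries.

The phase thus uses $O(\Gamma^2\log n)$ queries per move. The abort rule limits the total number of moves to $8M^2|\Delta|/\eta+|\Delta|$, which proves (b).

**Proof of (c).** Give a move in step 3 the *size* $\bar\omega=\frac1d\sum_{i<d}\omega(v_i)$. Then (11) says that $\omega(v_d)/d\le\theta\bar\omega$. Give a move in step 1 the size $\omega(v_{d-1})$. Let $t_e$ be the number of rows containing $e$, and put

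$$\Phi=\sum_{e\in\Delta}\omega(e)\,t_e^2\in[0,\,2M^2w(\Delta)].$$

A move in step 1 raises $\Phi$ by at least its size. In step 3, the choice $i$ changes $\Phi$ by $\omega(v_i)(2t_{v_i}+1)-\omega(v_{i+1})(2t_{v_{i+1}}-1)$. The terms involving $t$ telescope when we average over $i$. The conditional expected increase is therefore at least

$$\bar\omega-2M\omega(v_d)/d\ge(1-2M\theta)\,\bar\omega\ge\bar\omega/2 .$$

The number of moves is bounded, so we may sum these conditional expectations:

$$\mathbb E[\text{total size of all moves}]\le4M^2w(\Delta). \tag{12}$$

Every move has size at least $w(\Delta)/|\Delta|$, so the expected number of moves is at most $4M^2|\Delta|$. By Markov's inequality, the procedure aborts with probability at most $\eta/2$. An abort lowers $G$ by at most $Cw(\Delta)$, and hence costs at most $\eta Cw(\Delta)/2$ in expectation.

Finally, let the coordinates of $z$ in $\Delta\setminus U$ follow the row average. A move in step 1 cannot lower $G$. A move in step 3 adds $(\mathbf 1_{v_i}-\mathbf 1_{v_{i+1}})/M$ to $z$. By convexity along this direction, the conditional expected change in $G$ is at least

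$$\frac1{Md}\sum_{i<d}\big(\partial_{v_i}G(z)-\partial_{v_{i+1}}G(z)\big)\ge-\frac{\partial_{v_d}G(z)}{Md}\ge-\frac{C\theta\bar\omega}{M}.$$

By (12), all moves together cost at most $4M\theta Cw(\Delta)=\eta Cw(\Delta)/2$ in expectation. Adding the cost of an abort proves (c). ∎

## B EXPLICIT PROFILES: PROOF OF LEMMA 2

**Two levels.** Take $a_1=2-1/\sqrt2$, $a_2=1+1/\sqrt2$, and $Q=1/(a_1a_2)=2/(3+\sqrt2)$. Then $\gamma=1$ and $a_1+a_2=3$, so (1) holds. Moreover,

$$\frac1{1-Q}=2\sqrt2-1=\sqrt2\,a_1,\qquad Qa_1+\frac1{1-Q}=\sqrt2+1=\sqrt2\,a_2 .$$

Both terms of (2) equal $1/(1+\sqrt2)=\sqrt2-1$.

**Three levels.** Take $Q=3/8$ and $a=(0.976,\,1.2,\,1.334)$. The entries sum to $3.51$, and $Qa_1a_2a_3>0.5858>(2.51/3)^3$, so (1) holds. The denominators in (2) are $2.576$, $3.166$, and $3.52125$. All three ratios exceed $0.378$.

**Four levels.** Take $Q=1/3$ and $a=(0.85,\,1.01,\,1.09,\,1.13)$. The entries sum to $4.08$, and $Qa_1a_2a_3a_4>0.352>0.77^4$, so (1) holds. The denominators in (2) are at most $2.35$, $2.794$, $3.022$, and $3.138$. All four ratios exceed $0.36$.

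**Any number of levels.** Let $\alpha=1.14619\ldots$ be the positive solution of $\exp(\alpha)=\alpha+2$. Then

$$\rho_\star=\frac{1-\exp(-\alpha)}{1+\alpha}=\exp(-\alpha).$$

Take $a_\ell=1/\alpha$ for all $\ell$, and $Q=(1-\alpha/p)^p$. For $p\ge2$, this $Q$ lies between $0.18$ and $0.32$, and (1) holds with equality. Bounding the sum in (2) by a geometric series gives $\rho_p\ge(1-Q)/(1+\alpha)$.

Since $(j+1)\alpha^{j-1}\le j2^j$ for all $j\ge1$,

$$\ln Q+\alpha=-\sum_{j\ge1}\frac{\alpha^{j+1}}{(j+1)p^j}\le-\sum_{j\ge1}\frac1j\Big(\frac{\alpha^2}{2p}\Big)^j=\ln\Big(1-\frac{\alpha^2}{2p}\Big).$$

Thus $Q\le\rho_\star\big(1-\alpha^2/(2p)\big)$, and

$$\rho_p\ge\rho_\star+\frac{\rho_\star\alpha^2}{2(1+\alpha)\,p}\ge\rho_\star+\frac{0.097}{p}. \qquad ∎$$
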